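# Bandits with Side Observations: Bayes-Optimal Regret up to a Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bandits in which, at each stage and with probability $\epsilon$, the agent may observe an arm of her choice for free. Under a prior, the smallest possible regret is the value of a dynamic program that is exponential in the number $K$ of arms, and the Gittins theorem does not apply.

For Gaussian arms with arbitrary independent Gaussian priors, we give an anytime algorithm whose regret is within a universal constant of this optimum. The constant does not depend on $K$, $\epsilon$, the horizon or the prior, and the algorithm solves only one-armed stopping problems. The factor is $O(\log\log K)$ when the environment chooses the side observations, and $O(\log K)$ for log-concave models. For arbitrary independent priors, an active observer achieves $O(\min\{K,\log(2/\epsilon)\})$.

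## 1 INTRODUCTION

An agent facing a multi-armed bandit can sometimes learn about an arm without pulling it. An advertiser, for instance, may reserve a small share of its traffic for tests that do not count towards its performance. Degenne, Garcelon and Perchet [2018] model this by a free observation that arrives with probability $\epsilon$ at each stage. The agent is *active* if she chooses the observed arm, and *passive* otherwise.

They show that the regret is then bounded in time, with leading dependence $\sum_i\log(1/\epsilon)/\Delta_i$, where the $\Delta_i$ are the gaps. Their stated aim is to come within a multiplicative constant of the best achievable regret. Their competitors are the algorithms that satisfy a UCB-type bound on every instance.

We ask for such a guarantee with no restriction on the competitor. Fix a prior, and let $R_T^\star$ be the smallest expected regret of any policy that knows the prior, $\epsilon$ and the horizon $T$. Gap-dependent bounds do not identify this quantity. Under a nondegenerate Gaussian prior, the mean of $\sum_i1/\Delta_i$ is infinite. When the arms are numerous or very noisy, the optimal policy may ignore most of them. It must also decide which samples to pay for now and which to wait for.

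We prove that $R_T^\star$ can nevertheless be matched by planning on one arm at a time. Our algorithms do not know $T$. At every horizon their regret is at most $R_T^\star$ times the following factor.

| Model | Observer | Factor | Result |
|---|---|---|---|
| Gaussian | active | universal constant | Theorem 2 |
| Gaussian | passive, or both | $O(\log\log K)$ | Theorem 1 |
| Log-concave | any | $O(\log K)$ | Theorem 1 |
| Any independent prior | any | $O(K)$ | Theorem 3 |
| Any independent prior | active | $O(\log(2/\epsilon))$ | Theorem 3 |

The first line is the main result. Our constants are large, and we do not obtain a universal constant for arbitrary priors.

Section 2 presents the model. Section 3 gives lower bounds that hold for every policy. Section 4 describes the algorithms and their guarantees. Proofs are in the appendices.

### 1.1 RELATED WORKS

Additional observations have also been studied by Yun et al. [2018] and Gur and Momeni [2022]. The case $\epsilon=1$ is close to the decoupled bandit [Avner et al., 2012; Rouyer and Seldin, 2020]. These works prove minimax or gap-dependent bounds. Classical bounds on the Bayesian regret are asymptotic [Lai, 1987] or hold over a class of priors [Russo and Van Roy, 2014]. They do not compare an algorithm with the optimal policy for a given prior and horizon.

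Without side observations, the discounted problem is solved exactly by Gittins [1979]. That theorem needs the arms that are not pulled to stay frozen, which fails here. For many models beyond it, linear relaxations in the style of Whittle [1988] give a constant fraction of the optimal *reward* [Guha and Munagala, 2013]. Such a guarantee is compatible with linear regret. We borrow from this literature the projection of a policy onto one-armed plans.

The closest guarantee is that of Sellke and Valiant [2026], who proved a conjecture of Guha and Munagala [2014]: with independent arms, Thompson sampling makes at most twice as many suboptimal pulls as any policy, in expectation. Their model has no side observations, and the statement fails for regret (Section 2.1). Like them, we couple two policies through common sequences of samples. To our knowledge, no multiplicative approximation of the optimal regret was known with free observations.

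Viewing information acquisition as a rent-or-buy problem appears in Ma and Tzamos [2023]. The geometric recursion behind Theorem 3 is standard in minimum-latency covering [Im et al., 2016].

## 2 BAYESIAN BANDITS, REGRET AND FEEDBACK

### 2.1 THE MODEL

There are $K\ge2$ arms. Their reward distributions are drawn independently from known priors, which may differ. The mean $\mu_i$ of arm $i$ is integrable. Given the distributions, all samples are independent. We write
$$M=\max_i\mu_i,\qquad M_{-i}=\max_{j\ne i}\mu_j,\qquad \Delta_i=M-\mu_i,$$
and $G$ for the difference between the two largest means.

At stage $s$ the agent pulls an arm $i_s$ and sees a sample of it. Two kinds of side observation may follow.

- **Active.** An independent coin $Z_s\sim\mathrm{Ber}(\epsilon)$ is tossed. If $Z_s=1$, she may see a sample of an arm of her choice.
- **Passive.** The environment reveals samples according to an arbitrary schedule, independent of the arms and of all coins.

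We allow $\epsilon=0$, with $x/0=\infty$. The regret is $R_T=\mathbb E\sum_{s\le T}\Delta_{i_s}$, and $R_T^\star$ is its infimum over all policies.

The model is **Gaussian** if each $\mu_i$ has a Gaussian prior and its samples are $\mathcal N(\mu_i,\sigma_i^2)$, with $\sigma_i>0$ known. It is **log-concave** if every posterior law of every $\mu_i$ is log-concave. This covers Gaussian, Bernoulli and Poisson rewards with a log-concave prior on the mean. The letters $C$ and $c$ without indices denote universal positive constants.

Thompson sampling is not within a constant of $R_T^\star$, even in the Gaussian model. Take $\mu_1=0$, $\mu_2\sim\mathcal N(-x,1)$ and $T=1$, and let $\varphi$ be the standard normal density. As $x\to\infty$, the optimal regret is of order $\varphi(x)/x^2$, while that of Thompson sampling is of order $\varphi(x)$.

### 2.2 RENT, PRICES AND PLANS

Fix a history, and condition all probabilities on it. The arms remain independent. Let $m_i=\mathbb E\mu_i$. The **leader** $\ell$ is an arm with the largest $m_i$. Set
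$$v=m_\ell,\qquad r=\mathbb EM-v,\qquad y=v+r/4,\qquad z=v+r/2 .$$
We call $r$ the **rent**. It is the smallest expected regret of one pull, and its expectation cannot increase when information is added. By independence and Jensen's inequality,
$$\mathbb E(M_{-\ell}-v)_+\le\mathbb E(M_{-\ell}-\mu_\ell)_+=r. \tag{1}$$

Suppose $r>0$. The agent can **buy** a sample of an arm $i\ne\ell$ in two ways. She can pull $i$, or she can pull $\ell$ until a free observation arrives and spend it on $i$. After new samples $w$ of arm $i$, the cheaper way has the **price**
$$c_i(w)=\min\big\{\mathbb E[\Delta_i\mid w],\ \mathbb E[\Delta_\ell\mid w]/\epsilon\big\}.$$
Write $c_i$ for the price of the first sample, and let $a_i=\mathbb E(\mu_i-z)_+$. Then $a_i\le r\le c_i$.

A **plan** for arm $i$ is a randomized, almost surely finite stopping rule on new samples of that arm. It ignores all other new information. Its **cost** is its expected total price, which is also the expected regret of executing it. It **succeeds** if it ends with posterior mean $m_i(w)\ge y$.

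Let $b^\star$ be the infimum of the total cost over families of plans, one for each $i\ne\ell$, whose success probabilities sum to at least $1/4$. If there is no such family, $b^\star=\infty$.

Any procedure that samples several arms adaptively **induces** a plan for each arm $i$: run it with real samples of $i$ and a simulated copy of the other arms. By independence, the sequence of samples taken from $i$ has the same law in the plan as in the procedure.

**Definition 1.** The posterior is *crowded* if $r>0$ and $\sum_{i\ne\ell}\mathbb P(\mu_i>z)>10$.

## 3 LOWER BOUNDS

Fix $T$ and any competitor $\pi^\circ$, with pulls $i_s^\circ$ and regret $R^\circ$. We run it alongside our algorithm on the same arms.

Each arm has a *stack* of samples. The $n$-th non-passive sample that either policy takes from an arm is the $n$-th entry of its stack. The passive samples are common. The two policies use independent coins, including the coins $Z_s$.

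When $\pi^\circ$ reads an entry at a stage $s\le T$, attach a **bill** to that entry. The bill is $\Delta_{i_s^\circ}$ if the entry is read by a pull, and $\Delta_{i_s^\circ}/\epsilon$ if it is read by a free observation. Other entries have bill zero. The sum $B$ of all bills satisfies
$$\mathbb EB\le2R^\circ. \tag{2}$$

Now fix $t\le T$. Condition on a history of our algorithm that contains at least $t-1$ stages and has $r>0$. Histories include the coins tossed so far. Let $d=\mathbb E\Delta_{i_t^\circ}$, and let $u_i$ be the expected bill of the first entry of stack $i$ that our algorithm has not read.

The first bound says that a competitor that does much better than our leader has paid for entries that we can read next.

**Lemma 1.** For every independent prior,
$$r\le4d+4u_\ell+16\sum_{i\ne\ell}\frac{a_i}{c_i}\,u_i .$$

This suggests buying a sample of arm $i$ with probability $a_i/c_i$, at expected regret $\sum_ia_i$. That sum is $O(r)$ when the posterior is not crowded, but it can be of order $Kr$ otherwise. In the crowded case we compare with the cheapest way of finding a better leader.

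**Lemma 2.** Suppose that the model is log-concave, the posterior is crowded, and $d+u_\ell\le r/80$. Then every event $A$ with $\mathbb P(A)\ge0.96$ satisfies
$$b^\star\le110\,\mathbb E[B\mathbf 1_A].$$

The event $A$ may depend on the future of our algorithm. We use it to limit how often the bill $B$ is charged.

## 4 ALGORITHMS AND UPPER BOUNDS

The main algorithm proceeds in rounds, each lasting at least one stage. All quantities refer to the posterior at the start of the round. Active observations that are not requested are declined.

> **Algorithm 1.** In each round:
> 1. Pull the leader once. If $r=0$, end the round.
> 2. If the posterior is not crowded, buy one sample of each arm $i\ne\ell$ independently with probability $a_i/c_i$.
> 3. If it is crowded and $b^\star<\infty$, choose plans whose success probabilities sum to at least $1/5$ and whose total cost is $b\le2b^\star$. With probability $r/(5b)$, execute all of them. The round is then called a *search*.

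A success needs at least one sample, and the first sample has price at least $r$. Hence $b\ge r/5$, and the probability in step 3 is valid. We take its coin to be tossed at the start of the round.

Step 3 has a single constraint linking the arms. With a multiplier $\lambda$, it separates into $K-1$ problems of the form "maximize $\lambda\,\mathbb P(\text{success})$ minus the cost". In the Gaussian model each is a stopping problem in two variables, the sample count and the posterior mean, as for a Gittins index. The slack in step 3 allows approximate solutions. We do not analyse their numerical computation.

### 4.1 PASSIVE OBSERVER

**Theorem 1.** For every passive schedule, every $\epsilon\in[0,1]$ and every $T$, Algorithm 1 satisfies
$$R_T\le C\log(2K)\,R_T^\star$$
in a log-concave model, and
$$R_T\le C\log\log(8K)\,R_T^\star$$
in a Gaussian model.

The algorithm does not need to know the schedule. The proof uses the following notion, which depends on an integer $N$ that appears only in the analysis.

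**Definition 2.** Let round $t\le T$ be crowded, with $b^\star<\infty$. Let $\mathbb P_t$ be the law conditional on the history at its start and on its being a search. Let $\tau_t$ be the round of the $N$-th search after $t$, with $\tau_t=\infty$ if there is none. The round is *deep* if $\mathbb P_t(\tau_t\le T)>0.04$.

For rounds that are not deep, Lemma 2 applies with $A=\{\tau_t>T\}$, so that $B$ is charged at most $N$ times. Each search also reduces the expected rent by a constant factor. A deep round therefore requires the two best means to be exponentially close, in $N$, with constant probability. Theorem 1 follows by taking $N$ large enough to rule this out.

### 4.2 ACTIVE OBSERVER

**Theorem 2 (main result).** There is a universal constant $C$ with the following property. In every Gaussian model without passive samples, for all $K$, all $\epsilon\in[0,1]$ and all $T$, Algorithm 1 satisfies
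$$R_T\le C\,R_T^\star .$$

Here $N$ is a constant, so deep rounds can occur. We control them by comparing the algorithm with its own future. To find a Gaussian arm that is nearly tied with the best of the others, a procedure must raise a very large number of posterior means to the level $y$, in expectation. A small random fraction of that procedure is then already a search.

Let $D_t$ be the sum of the gaps $\Delta_{i_s}$ over rounds $t,\dots,\min(\tau_t-1,T)$.

**Lemma 3.** There is a universal function $\psi$, with $N\psi(N)\to0$, such that for $N\ge C$ and under the assumptions of Theorem 2, every deep round satisfies
$$b^\star\le\psi(N)\,\mathbb E_tD_t .$$

Each round contributes to $D_t$ for at most $N$ searches $t$. The deep rounds thus account for a small fraction of the algorithm's own regret.

### 4.3 ARBITRARY PRIORS

Let $\epsilon_0>0$ be a rate at which any desired arm can be observed for free. For an active observer, $\epsilon_0=\epsilon$. We also treat a purely passive observer whose schedule is independent across stages and shows each arm with probability at least $\epsilon_0$ per stage. She buys a sample by waiting for that arm. In both cases, prices below use $\epsilon_0$ in place of $\epsilon$.

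In the next algorithm, a plan ends by accepting or rejecting its arm, and it may accept only if $m_i(w)\ge v$. Write $q_i$ for its acceptance probability, $C_i$ for its cost, and $g_i=\mathbb E[(m_i(w)-v)\mathbf 1\{\text{accept}\}]$ for its gain.

> **Algorithm 2.** For $H=1,2,4,\dots$, repeat the following step four times.
> 1. Let $\ell$ be the leader and pull it $2H$ times. Keep $\ell$ fixed, and compute $v=m_\ell$ and the prices under the new posterior.
> 2. Among plans with at most $2H$ samples each, maximize $\sum_{i\ne\ell}\big(g_i-C_i/(12H)\big)$ subject to $\sum_{i\ne\ell}q_i\le1$. Execute these plans.

For Bernoulli rewards with any priors, step 2 is a linear program in $O(KH^2)$ occupation probabilities.

**Theorem 3.** For every independent prior and every $T$:

1. Algorithm 1, run as if no posterior were crowded, satisfies $R_T\le36K\,R_T^\star$.
2. Algorithm 2 satisfies $R_T\le2080\log_2(4/\epsilon_0)\,R_T^\star$.

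For fixed $K$, the first bound recovers the optimal order in both $T$ and $\epsilon$. In particular, the regret is bounded whenever that of some policy is. For fixed $\epsilon_0$, the second bound is a constant factor for all priors and all $K$.

## 5 CONCLUSION

With Gaussian priors and rewards, an active observer can come within a universal constant of the optimal Bayesian regret, at all horizons at once, by solving one-armed problems. Passive observations cost at most a factor of order $\log\log K$, and general log-concave models at most a factor of order $\log K$.

We do not know whether these two factors are necessary. It also remains open whether a polynomial-time algorithm achieves a universal constant for arbitrary independent priors and all $\epsilon$.

## A LOWER BOUND PROOFS

We use two facts about a real log-concave variable $X$ with mean $m$. First, $\mathbb P(X\le m)\ge1/e$ [Lovász and Vempala, 2007]. Second, if $X$ has a density $f$, then $\sup f\le ef(m)$ [Fradelizi, 1997]. For $x>m$, the second fact gives $f\ge f(x)/e$ on $[m,x]$, and hence
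$$f(x)\le e/(x-m). \tag{3}$$
We also use Ville's inequality: a nonnegative martingale with mean $x$ ever exceeds $L$ with probability at most $x/L$.

### A.1 Replaying the competitor

Condition on our history as in Section 3. Run $\pi^\circ$ through its first $t-1$ stages, and end when it chooses $i_t^\circ$. Our history contains all the passive samples that it needs. Call an entry *new* if our algorithm has not read it.

Let $\mathcal G_n$ be generated by the coins of $\pi^\circ$ and the first $n$ new entries that it reads. The next move of the replay is either to read a new entry or to end, and it is $\mathcal G_n$-measurable. Given $\mathcal G_n$, the arms are independent, and each is updated by its own new entries. Put
$$m_j^{(n)}=\mathbb E[\mu_j\mid\mathcal G_n],\qquad r^{(n)}=\min_j\mathbb E[\Delta_j\mid\mathcal G_n].$$

If the next move reads an entry of arm $i$, its bill is either $\Delta_i$ or $\Delta_j/\epsilon$ for a $\mathcal G_n$-measurable arm $j$. The conditional mean of that bill is therefore at least $r^{(n)}$. If the next move is to end, the conditional mean of $\Delta_{i_t^\circ}$ is at least $r^{(n)}$.

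Call $n$ an *exit* if the next move is to end or to read the first new entry of $\ell$. For any stopping time $\sigma$ of the replay, the last two observations give
$$\mathbb E\big[r^{(\sigma)}\mathbf 1\{\sigma\text{ is an exit}\}\big]\le d+u_\ell. \tag{4}$$

### A.2 Proof of Lemma 1

Let $\sigma$ be the first $n$ that is an exit or has $r^{(n)}\le r/4$. By (4),
$$\mathbb Er^{(\sigma)}\le r/4+d+u_\ell .$$

Let $Q$ be the set of arms from which a new entry has been read by time $\sigma$. Then $\ell\notin Q$, and arms outside $Q$ keep their means. Hence
$$\max_jm_j^{(\sigma)}\le z+\sum_{i\in Q}(m_i^{(\sigma)}-z)_+ .$$
The event $\{i\in Q\}$ is decided before any new entry of $i$ is read, so it is independent of $\mu_i$. Jensen's inequality then gives
$$\mathbb Er^{(\sigma)}\ge\mathbb EM-z-\sum_{i\ne\ell}\mathbb P(i\in Q)\,a_i=\frac r2-\sum_{i\ne\ell}\mathbb P(i\in Q)\,a_i .$$

Suppose that at a time $n<\sigma$ the replay is about to read the first new entry of $i$. If it does so by a pull, the conditional mean of the bill is
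$$r^{(n)}+\max_jm_j^{(n)}-m_i\ge r/4+v-m_i\ge\mathbb E\Delta_i/4 .$$
If it does so by a free observation, the conditional mean is at least $r/(4\epsilon)$. Thus $u_i\ge\mathbb P(i\in Q)\,c_i/4$. Substituting this bound and comparing the two estimates of $\mathbb Er^{(\sigma)}$ proves the lemma. ∎

### A.3 Crowded posteriors

**Lemma 4.** A crowded posterior has the following properties.

1. With probability at least $0.998$, two arms exceed $z$. On this event $M_{-j}>z$ for every $j$.
2. $\mathbb E(z-M)_+\le10^{-4}r$ and $\mathbb E|M-z|\le r$.
3. $\mathbb P(G\le3r)\ge1/2$.
4. If $i\ne\ell$, $m_i(w)<y$ and $\mathbb E[(\mu_i-z)_+\mid w]\le Lr$, then
$$c_i(w)\le(4L+6)\min\{z-m_i(w),\ r/(4\epsilon)\}.$$

*Proof.* (1) The number of arms other than $\ell$ that exceed $z$ is a sum of independent indicators with mean above $10$. By Chernoff's bound, it is at most one with probability at most $10e^{-9}<0.002$.

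(2) Let $p=\mathbb P(M_{-\ell}\le z)\le e^{-10}$. By independence,
$$\mathbb E(z-M)_+\le p\,\mathbb E(z-\mu_\ell)_+\qquad\text{and}\qquad r\ge(1-p)\,\mathbb E(z-\mu_\ell)_+ .$$
This gives the first bound. The second follows from $\mathbb E|M-z|=r/2+2\,\mathbb E(z-M)_+$.

(3) On the event of part 1, $G\le M-z$. Apply Markov's inequality and part 2.

(4) We have $M\le z+(M_{-i}-z)_++(\mu_i-z)_+$, and $M_{-i}$ is independent of $w$. Thus $\mathbb E[M\mid w]\le z+(L+1)r$. Subtract $m_i(w)$ and use $z-m_i(w)\ge r/4$ to bound the price of a pull. Subtract $v$ to bound the price of waiting. ∎

### A.4 Proof of Lemma 2

Let $A'=A\cap\{M>z\}$. Its complement has probability at most $0.04+e^{-10}\le1/24$. Stop the replay at the first time $\sigma$ at which one of the following holds:

- (a) some $m_i^{(n)}$ is at least $y$;
- (b) $\mathbb E[|M-z|\mid\mathcal G_n]>4r$;
- (c) $\mathbb P(A'\mid\mathcal G_n)<5/6$;
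- (d) $n$ is an exit.

By Ville's inequality, each of (b) and (c) occurs with probability at most $1/4$.

Whenever (a) and (c) both fail, every arm $j$ satisfies
$$\mathbb E[\Delta_j\mathbf 1_{A'}\mid\mathcal G_n]\ge(z-m_j^{(n)})\Big(\frac1e-\frac16\Big)\ge\frac{z-m_j^{(n)}}5\ge\frac r{20}. \tag{5}$$
Indeed, $\Delta_j\ge z-m_j^{(n)}$ on $A'\cap\{\mu_j\le m_j^{(n)}\}$.

By (4) and (5), the probability of stopping through (d) alone is at most $20(d+u_\ell)/r\le1/4$. So (a) holds at $\sigma$ with probability at least $1/4$. The plans induced by the stopped replay therefore have success probabilities summing to at least $1/4$.

Consider an entry of arm $i$ read at a time $n<\sigma$. By Lemma 4(4) with $L=4$, its price is at most
$$22\min\{z-m_i^{(n)},\ r/(4\epsilon)\}.$$
By (5), the conditional mean of its bill times $\mathbf 1_{A'}$ is at least one fifth of the same minimum. Summing over the entries, the induced plans cost at most $110\,\mathbb E[B\mathbf 1_{A'}]$. ∎

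## B UPPER BOUND PROOFS

### B.1 General accounting

Let $r_t$, $d_t$ and $b_t^\star$ denote the values at the start of round $t$, and put $S=\sum_{t\le T}\mathbb Er_t\le Tr_1<\infty$. Let $\mathcal R$ be the expected regret of the first $T$ rounds, so that $R_T\le\mathcal R$.

**Regret of a round.** Suppose that the posterior is not crowded and $r>0$. For $x\ge z$, the sum $\Lambda(x)=\sum_{i\ne\ell}\mathbb P(\mu_i>x)$ is at most $10$. Hence
$$\mathbb P(M_{-\ell}>x)\ge1-e^{-\Lambda(x)}\ge\Lambda(x)/11 .$$
Integrating over $x\ge z$ and using (1) gives $\sum_{i\ne\ell}a_i\le11r$. The round therefore has expected regret at most $12r$. A crowded round has expected regret at most $r+r/5$. Thus
$$\mathcal R\le12S. \tag{6}$$

**Rounds charged directly.** Let $U_t$ be the expected bill of the entries that our algorithm reads in round $t$, given the history before that round. Our algorithm reads each entry at most once. By (2),
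$$\sum_{t\le T}\mathbb EU_t\le2R^\circ,\qquad\sum_{t\le T}\mathbb Ed_t=R^\circ. \tag{7}$$
We always have $U_t\ge u_\ell$. In a round that is not crowded, Lemma 1 gives
$$r_t\le4d_t+16U_t. \tag{8}$$
By (7), the rounds with $r_t\le80(d_t+U_t)$ contribute at most $240R^\circ$ to $S$. They include all rounds that are not crowded.

**The remaining rounds.** These satisfy the hypotheses of Lemma 2. Taking $A$ to be the sure event shows that $b_t^\star<\infty$. By step 3 of the algorithm,
$$r_t\le10\,b_t^\star\,\mathbb P(\text{round }t\text{ is a search}\mid\text{past}).$$
If the round is not deep, Lemma 2 under $\mathbb P_t$ gives $b_t^\star\le110\,\mathbb E_t[B\mathbf 1\{\tau_t>T\}]$. On every trajectory, at most $N$ searches $t\le T$ have $\tau_t>T$. These rounds therefore contribute at most $1100N\,\mathbb EB$. Altogether,
$$S\le(240+2200N)R^\circ+10\,\mathbb E\sum_{t\le T}b_t^\star\,\mathbf 1\{t\text{ is a deep search}\}. \tag{9}$$

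**A deep round forces a small gap.** The plans in a search succeed independently, so at least one succeeds with probability at least $1-e^{-1/5}$. Selecting a successful arm when there is one, and $\ell$ otherwise, gains at least $(1-e^{-1/5})r/4\ge0.04r$ in expectation. A search therefore multiplies the expected rent by at most $0.96$. Other rounds do not increase it.

Fix a deep round $t$. From now on $r,\ell,v,y,z$ refer to its start, and $\tau=\tau_t$. The rent divided by $0.96^n$, where $n$ counts the searches completed since that start, is a nonnegative supermartingale. Hence $\mathbb E_t[r_\tau\mathbf 1\{\tau\le T\}]\le0.96^Nr$. Put
$$\theta=1000\cdot0.96^N .$$
By Markov's inequality, $\mathbb P_t(\tau\le T,\ r_\tau\le\theta r)\ge0.039$. Round $\tau$ is crowded, so Lemma 4(3) applied at that round gives
$$\mathbb P_t\big(\tau\le T,\ r_\tau\le\theta r,\ G\le3\theta r\big)\ge0.019. \tag{10}$$

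### B.2 A Gaussian inequality

**Lemma 5.** Let $X$ be Gaussian with mean $m\le x_0$. Let $x\ge x_0+L$, $0<\delta\le L/4$ and $0<\alpha\le1$. Then
$$\mathbb P(|X-x|\le\delta)\le\alpha\,\mathbb P(X>x)+e^{-\alpha L/(90\delta)}\,\mathbb P(X\ge x_0).$$

*Proof.* The claim is trivial if the standard deviation $s$ is zero. Otherwise let $h$ be the hazard rate of $X$, which is increasing. By the usual Mills ratio bounds, for $u\ge m$,
$$\frac1{3s}\Big(1+\frac{u-m}s\Big)\le h(u)\le\frac1s\Big(1+\frac{u-m}s\Big).$$

If $h(x+\delta)\le\alpha/(3\delta)$, then
$$\mathbb P(|X-x|\le\delta)\le(e^{\alpha/3}-e^{-\alpha/3})\,\mathbb P(X>x)\le\alpha\,\mathbb P(X>x).$$

Otherwise, consider $u\in[x-L/2,\,x-L/4]$. We have $u-m\ge\frac25(x+\delta-m)$, so $h(u)\ge\frac2{15}h(x+\delta)\ge2\alpha/(45\delta)$. This interval lies in $[x_0,x-\delta]$. Integrating $h$ over it gives
$$\mathbb P(X\ge x-\delta)\le e^{-\alpha L/(90\delta)}\,\mathbb P(X\ge x_0).\qquad∎$$

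We always apply the lemma with
$$\alpha=0.002,\qquad L=r/10,\qquad\delta=1000\,\theta r,$$
and with $N$ large enough that $\delta\le r/40$. The exponential factor is then $\beta=e^{-c/\theta}$.

### B.3 Proof of Theorem 1

By (10) and Lemma 4(1), a deep round satisfies
$$0.017\le\sum_{i=1}^K\mathbb P_t\big(z<M_{-i}\le\mu_i\le M_{-i}+3\theta r\big). \tag{11}$$
We bound each term by conditioning on $M_{-i}$.

In a log-concave model, (3) bounds the density of $\mu_i$ above $z$ by $2e/r$. Point masses contribute nothing, since $m_i<z$. The right side of (11) is at most $6eK\theta$. Hence no round is deep when $N=\lceil C\log(2K)\rceil$.

In a Gaussian model, apply Lemma 5 with $x_0=y$ and $x=M_{-i}$. The events $\{\mu_i>M_{-i}\}$ are disjoint, so the right side of (11) is at most $\alpha+K\beta$. Hence no round is deep when $N=\lceil C\log\log(8K)\rceil$.

In both cases (6) and (9) give $R_T\le12(240+2200N)R^\circ$. Take the infimum over $\pi^\circ$. ∎

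### B.4 Proof of Lemma 3 and Theorem 2

Work under $\mathbb P_t$ for a deep round $t$. Let $\mathcal H_s$ be the history before the sample of stage $s$, including the coins that determine the pull $i_s$. Starting from round $t$, let $\sigma$ be the first stage at which one of the following holds:

- (a) the current rent is at most $\theta r$;
- (b) $\mathbb E_t[|M-z|\mid\mathcal H_s]>1000r$;
- (c) round $\min(\tau,T+1)$ begins.

The algorithm, stopped before stage $\sigma$, induces a plan for each arm $j\ne\ell$. Stop that plan earlier if the posterior mean of $j$ reaches $y$. Let $E_j$ be the event that this mean reaches $y$ by time $\sigma$ in the real run. The plan succeeds with probability $q_j=\mathbb P_t(E_j)$.

We show that these plans have moderate cost and that $\sum_jq_j$ is very large.

**Step 1: the cost.** For $s<\sigma$, let $\rho_s=\mathbb E_t[\Delta_{i_s}\mid\mathcal H_s]$. Since (a) and (b) fail,
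$$\rho_s>\theta r\qquad\text{and}\qquad z-\mathbb E_t[\mu_{i_s}\mid\mathcal H_s]\le\rho_s+1000r .$$
There are no passive samples, and the algorithm samples each arm at most once per stage. Each sample in a plan is therefore taken from the posterior given $\mathcal H_s$, and Lemma 4(4) applies to it with $L=1000$.

The pull at stage $s$ contributes a price of at most $4006(\rho_s+1000r)$. A free sample occurs with probability at most $\epsilon$ and has price at most $4006\,r/(4\epsilon)$. Summing over $s<\sigma$, the total cost of the plans is at most
$$\frac C\theta\,\mathbb E_t\sum_{s<\sigma}\rho_s\le\frac C\theta\,\mathbb E_tD_t. \tag{12}$$

**Step 2: the algorithm finds a nearly tied arm.** Let $J$ be the leader at time $\sigma$. On the event in (10), either (a) or (b) holds at $\sigma$. Remove from that event the following four events.

- Condition (b) holds at $\sigma$. This has probability at most $0.001$, by Lemma 4(2) and Ville's inequality.
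- Condition (a) holds and $\Delta_J>\delta$. This has probability at most $0.001$, by Markov's inequality.
- Condition (a) holds and the posterior mean of $J$ is below $y$. Then $\mathbb E_t[(z-M)_+\mid\mathcal H_\sigma]\ge r/4-\theta r\ge r/5$. This has probability at most $0.001$, by Lemma 4(2).
- Fewer than two arms exceed $z$. This has probability at most $0.002$.

The quantity $|\mu_J-M_{-J}|$ equals $G$ if $J$ is a best arm, and $\Delta_J$ otherwise. It is therefore at most $\delta$ on what remains. Writing $F_j=\{M_{-j}>z,\ |\mu_j-M_{-j}|\le\delta\}$, we obtain
$$0.014\le\mathbb P_t(F_\ell)+\sum_{j\ne\ell}\mathbb P_t(E_j\cap F_j). \tag{13}$$

**Step 3: this requires many successes.** Fix $j\ne\ell$. Condition on the means and stacks of all other arms and on all coins, and suppose that $x=M_{-j}>z$. The sampling of arm $j$ is now a stopping rule on its own samples.

Let $X_n$ be its posterior mean after $n$ new samples, and let $\xi_n=\mu_j-X_n$. In the Gaussian model, $\xi_n$ is a centred Gaussian independent of the first $n$ samples. Given the first $n-1$ samples, $X_n$ is Gaussian with mean $X_{n-1}$.

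Let $E_{j,n}$ be the event that the plan succeeds at its $n$-th sample. We split $E_{j,n}\cap F_j$ into two cases.

*Case $X_n\le x-r/10$.* Condition on the first $n$ samples, and apply Lemma 5 to $\mu_j$ with $x_0=X_n$. This case has probability at most
$$\alpha\,\mathbb P(E_{j,n},\ \mu_j>x)+\beta\,\mathbb P(E_{j,n}). \tag{14}$$

*Case $X_n>x-r/10$.* On $F_j$ we then have $\xi_n\le r/10+\delta\le r/8$, and so $x-\xi_n\ge y+r/10$. Condition on such a value of $\xi_n$, and on the first $n-1$ samples, which determine whether the plan takes an $n$-th one. If it does, then $X_{n-1}<y$.

Apply Lemma 5 to $X_n$, with $x_0=y$ and with $x-\xi_n$ in place of $x$. The event $X_n\ge y$ is success at sample $n$. The event $X_n>x-\xi_n$ implies both this success and $\mu_j>x$. So this case is also bounded by (14).

Summing over $n$ and removing the conditioning,
$$\mathbb P_t(E_j\cap F_j)\le2\alpha\,\mathbb P_t(\mu_j>M_{-j})+2\beta q_j .$$
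Lemma 5 with $x_0=y$ also gives $\mathbb P_t(F_\ell)\le\alpha\,\mathbb P_t(\mu_\ell>M_{-\ell})+\beta$. Hence (13) implies $0.014\le2\alpha+\beta(1+2\sum_jq_j)$. For $N$ large enough,
$$\sum_{j\ne\ell}q_j\ge0.004\,e^{c/\theta}\ge1. \tag{15}$$

**Step 4: thinning.** Run each plan only with probability $1/(4\sum_jq_j)$. The success probabilities then sum to $1/4$. By (12) and (15),
$$b_t^\star\le\frac C\theta\,e^{-c/\theta}\,\mathbb E_tD_t .$$
Since $\theta=1000\cdot0.96^N$, the factor $\psi(N)=C\theta^{-1}e^{-c/\theta}$ satisfies $N\psi(N)\to0$. This proves Lemma 3. ∎

**Proof of Theorem 2.** Each round is counted in $D_t$ for at most $N$ searches $t$. By Lemma 3 and (6), the last term of (9) is at most
$$10N\psi(N)\,\mathcal R\le120N\psi(N)\,S .$$
Fix a universal $N$ for which Lemma 3 holds and $120N\psi(N)\le1/2$. Since $S$ is finite, (6) and (9) give
$$R_T\le24(240+2200N)R^\circ .$$
Take the infimum over $\pi^\circ$. ∎

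### B.5 Proof of Theorem 3

**Part 1.** Since $a_i\le r$, each round has expected regret at most $Kr$. Inequality (8) now holds in every round. By (7), $S\le36R^\circ$, and so $R_T\le36KR^\circ$.

**Part 2.** Consider one step of Algorithm 2 with $H\le T$. Let $\rho$ and $\rho'$ be the unconditional expected rents before and after it. Condition on the history after the $2H$ pulls of $\ell$, and put $r=\mathbb EM-v$. The unconditional mean of $r$ is $\rho$.

*Gain and regret of the step.* Let $Y_i=(m_i(w)-v)\mathbf 1\{\text{accept}\}$ at the end of plan $i$. These variables are independent and nonnegative. For $x\ge0$ we have $\sum_i\mathbb P(Y_i>x)\le1$, and therefore
$$\mathbb P(\max_iY_i>x)\ge\tfrac12\sum_i\mathbb P(Y_i>x).$$
Integrating, the expected rent after the step is at most $r-\frac12\sum_ig_i$. In particular $\sum_ig_i\le2r$.

The empty plans are feasible, so $\sum_iC_i\le12H\sum_ig_i\le24Hr$. Including the pulls of $\ell$, the step has unconditional expected regret at most $26H\rho$.

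*A feasible family.* Let $W_H$ be the expected regret of $\pi^\circ$ over the stages in $(\epsilon_0H/2,H]$. Some deterministic stage $s\in(H/2,H]$ has expected regret at most $2W_H/H$.

Simulate $\pi^\circ$ until it chooses $i_s^\circ$. Use the real passive samples, the $2H$ samples just taken from $\ell$, fresh samples of the other arms, and fresh coins. Unconditionally, this run has the law of $\pi^\circ$. Given our history, it is independent of $\mu_\ell$.

Take the induced plans, and let plan $i$ accept when $i_s^\circ=i$ and $m_i(w)\ge v$. These plans are feasible. With $d=\mathbb E\Delta_{i_s^\circ}$, their total gain is at least $\mathbb E\mu_{i_s^\circ}-v=r-d$.

To bound their cost, use the waiting price for active samples and for pulls made at stages up to $\epsilon_0H$. Give each of these samples weight $1/\epsilon_0$. Use the pulling price for the later pulls, and give each weight $1$.

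Let $V_i$ be the total weight on arm $i$, and let $n_i$ be its number of later pulls. Then $\sum_iV_i\le V=2H+F/\epsilon_0$, where $F$ counts the active opportunities in $H$ stages. The variable $V$ is independent of the arms, and $\mathbb EV\le3H$.

Let $f_i(x)=\mathbb E(x-M_{-i})_+$. Then
$$\mathbb E[\Delta_\ell\mid w]\le r+\mathbb E[f_i(\mu_i)\mid w],\qquad\mathbb E[\Delta_i\mid w]=\mathbb E[\Delta_\ell\mid w]+v-m_i(w).$$
Moreover $\sum_{i\ne\ell}\mathbb Ef_i(\mu_i)\le r$, because $\sum_{i\ne\ell}(\mu_i-M_{-i})_+\le\Delta_\ell$. The total cost is therefore at most
$$\sum_{i\ne\ell}\mathbb E\big[V_i(r+f_i(\mu_i))\big]+\sum_{i\ne\ell}\mathbb E[n_i(v-\mu_i)]\le6Hr+P,\qquad P=\sum_{i\ne\ell}\mathbb E[n_i\Delta_i].$$
In the second sum we replaced $v$ by $\mu_\ell$, using independence, and then bounded $\mu_\ell$ by $M$. The unconditional mean of $P$ is at most $W_H$.

*The recursion.* By optimality, the plans chosen by the algorithm satisfy
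$$\sum_ig_i\ge r-d-\frac{6Hr+P}{12H}.$$
Taking unconditional expectations gives $\rho'\le\frac34\rho+\frac{25}{24}W_H/H$.

Let $\rho_j$ be the expected rent before the four steps with $H=2^j$. Iterating four times,
$$2^{j+1}\rho_{j+1}\le\tfrac23\,2^j\rho_j+6W_{2^j}.$$
Each stage is counted in at most $\log_2(4/\epsilon_0)$ of the quantities $W_{2^j}$, and $\rho_0\le R^\circ$. Summing the recursion,
$$\sum_{j:\,2^j\le T}2^j\rho_j\le\big(3+18\log_2(4/\epsilon_0)\big)R^\circ\le20\log_2(4/\epsilon_0)\,R^\circ .$$
The steps with $H\le T$ cover the first $T$ stages, and the four steps with $H=2^j$ have expected regret at most $104\cdot2^j\rho_j$. This proves the bound. ∎
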